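\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Inj}{\mathrm{Inj}(\mathcal{M})}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lo}{\underline{\tau}}
\newcommand{\hi}{\bar{\tau}}

\title{A short convergence proof for the Riemannian semismooth conjugate subgradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Tang, Liang and Chen on their Riemannian conjugate subgradient method asserts that the last iterate, or the unique cluster point of the iterates, is Clarke stationary. We give a short proof modeled on the perceptron convergence argument. It follows one scalar quantity and never composes vector transports. The statement needs two qualifications: a final step must not be cut off by the injectivity radius, and the signed step sizes of an infinite run must be bounded below. The second is weaker than a bound used in the original proof, and we remove it for Clarke regular functions and for retractions that follow geodesics. Two examples show that the theorem is false if either qualification is simply omitted.
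\end{abstract}

\section{Introduction}

We are concerned with the problem
\[
\min_{x\in\M} f(x),
\]
in which $f$ is a semismooth, possibly nonconvex function on a complete, connected, finite-dimensional Riemannian manifold $\M$.

For $\M=\mathbb{R}^n$ and convex $f$, conjugate subgradient methods go back to Wolfe \cite{wolfe} and Lemar\'echal \cite{lem}. Bethke, Griewank and Walther \cite{bgw} designed a version for semismooth functions and showed that it can converge only to Clarke stationary points. Tang, Liang and Chen \cite{tlc} carried that method to manifolds, under the name RSSCSM. Their main result \cite[Theorem 4.1]{tlc} says that the last iterate of a finite run is stationary, and that so is the cluster point of an infinite run when there is only one. We know of no other analysis of RSSCSM.

The proof in \cite{tlc} compares the search direction with a Fletcher--Reeves direction, expands it as a weighted sum of all earlier subgradients transported along the iterates, and passes to the limit in the tail of that sum. The last step is problematic on a manifold. Upper semicontinuity of the subdifferential controls one short transport, whereas the tail contains arbitrarily long compositions of transports, whose rotations can accumulate.

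Our aim is to replace this argument by a one-step estimate. Dividing the search direction by its squared norm gives a vector $w_k$ that obeys a perceptron update. Near a nonstationary limit we write down a vector field $V$ for which $\|w_k\|^2-\ip{V(x_k)}{w_k}$ is nonincreasing. This is impossible, since $\|w_k\|\to\infty$. Comparing a linear functional with a squared norm in this way is the idea of Block \cite{block} and Novikoff \cite{nov}; see \cite{rp} for the kinship between the perceptron and minimum-norm updates. The ingredient we add is the choice of $V$, which absorbs the effect of the transport.

We do not prove \cite[Theorem 4.1]{tlc} word for word, because both of its parts, as printed, have counterexamples. For the first part we require that the last step is not truncated at the injectivity radius. For the second we require $\inf_k t_k>-\infty$, where $t_k$ is the signed step size. The proof of \cite[Lemma 4.4(1)]{tlc} already relies on a uniform bound for the sublevel sets of the line search functions, which gives the stronger property $\sup_k|t_k|<\infty$. The manifold, objective, retraction and transport are as general as in \cite{tlc}. Moreover, the second part holds with no condition on $t_k$ if $f$ is Clarke regular or the retraction follows geodesics. For the retractions in the experiments of \cite{tlc}, neither qualification is needed.

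Section \ref{s2} fixes notation and Section \ref{s3} recalls the method. Section \ref{s4} contains the convergence proof, Section \ref{s5} the counterexamples, and Section \ref{s6} some closing comments.

\section{Preliminaries}\label{s2}

A \emph{retraction} is a smooth map $R:T\M\to\M$ with $R_x(0)=x$ and $\mathrm{D}R_x(0)=\mathrm{id}$. Let $\Inj$ be the supremum of the radii $r$ such that every $R_x$ is injective on $\{\|\xi\|<r\}$. As in \cite{tlc}, we suppose $\Inj\in(0,\infty]$. A \emph{vector transport} is a family of invertible linear maps $\T_\xi:T_x\M\to T_{R_x(\xi)}\M$, smooth in $(x,\xi)$, with $\T_0=\mathrm{id}$. The following hypothesis from \cite{tlc} is in force throughout; its second half is the locking condition of \cite{hga}.

\begin{assumption}\label{ass}
Each $\T_\xi$ is an isometry, and $\T_\xi\xi$ is a positive multiple of $\mathrm{D}R_x(\xi)[\xi]$.
\end{assumption}

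For locally Lipschitz $f$, the \emph{Clarke subdifferential} $\partial_cf(x)$ is the convex hull of the limits of gradients at points tending to $x$. It is nonempty, compact and convex, and the map $\partial_cf$ is locally bounded with closed graph in $T\M$ \cite{hp}. We call $x$ \emph{stationary} if $0\in\partial_cf(x)$.

A locally Lipschitz $f$ is \emph{semismooth} at $x$ if, in a chart, the directional derivatives $f'(x;\nu)$ exist and $\ip{g_j}{\nu}\to f'(x;\nu)$ whenever $g_j\in\partial_cf(x+s_j\nu_j)$, $s_j\downarrow0$ and $\nu_j\to\nu$. Semismooth functions include the $C^1$ functions and are closed under composition and finite maxima and minima \cite{mif}. For such $f$, taking a limit of subgradients along a ray shows that the set of \emph{directionally active subgradients}
\[
\partial f_A(x;\nu)=\{g\in\partial_cf(x)\mid \ip{g}{\nu}=f'(x;\nu)\}
\]
is nonempty. Finally, $f$ is \emph{Clarke regular} if $f'(x;\nu)=\max_{g\in\partial_cf(x)}\ip{g}{\nu}$ for all $x$ and $\nu$.

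\section{Riemannian semismooth conjugate subgradient method}\label{s3}

This section describes the method of \cite{tlc}. Given a point $x_k$, a direction $\eta_k\ne0$ and a step size $t_k\in\mathbb{R}$, write
\[
\phi_k(t)=f(R_{x_k}(t\eta_k)),\qquad x_{k+1}=R_{x_k}(t_k\eta_k),\qquad \T_k=\T_{t_k\eta_k}.
\]
Let $m_-$ and $m_+$ be the left and right derivatives of $\phi_k$ at $t_k$. The line search aims at the condition
\begin{equation}\label{opt}
m_-\le0\le m_+.
\end{equation}

\subsection{Search direction}

Put $\nu=\mathrm{D}R_{x_k}(t_k\eta_k)[\eta_k]$ and pick $g_\pm\in\partial f_A(x_{k+1};\pm\nu)$, so that $\ip{g_\pm}{\nu}=m_\pm$. Define
\begin{equation}\label{g}
\tilde g_{k+1}=
\begin{cases}
(m_+g_--m_-g_+)/(m_+-m_-), & m_+\ne m_-,\\
(g_++g_-)/2, & m_+=m_-=0,\\
(g_+-g_-)/2, & m_+=m_-\ne0.
\end{cases}
\end{equation}
In each case $\tilde g_{k+1}\perp\nu$, so $\tilde g_{k+1}\perp\T_k\eta_k$ by Assumption \ref{ass}. If \eqref{opt} holds, the combination in \eqref{g} is convex, and hence $\tilde g_{k+1}\in\partial_cf(x_{k+1})$. The next direction is the shortest vector on the segment from $-\tilde g_{k+1}$ to $\T_k\eta_k$, namely
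\begin{equation}\label{eta}
\eta_{k+1}=\frac{\|\tilde g_{k+1}\|^2\,\T_k\eta_k-\|\eta_k\|^2\,\tilde g_{k+1}}{\|\tilde g_{k+1}\|^2+\|\eta_k\|^2},
\qquad\text{with}\qquad
\|\eta_{k+1}\|^2=\frac{\|\tilde g_{k+1}\|^2\|\eta_k\|^2}{\|\tilde g_{k+1}\|^2+\|\eta_k\|^2}.
\end{equation}

\subsection{Line search}

Fix $c\in(0,1)$, $q\in(0,\frac12)$ and $\rho>1$. If $(\phi_k)'_+(0)<0$, the search goes forward, with $l(\tau)=\phi_k(\tau)$. Failing that, if $(\phi_k)'_-(0)>0$, it goes backward, with $l(\tau)=\phi_k(-\tau)$. If neither holds, $t_k=0$.

A search begins with the endpoints $\lo=0$, $\hi=c\,\Inj/\|\eta_k\|$ and the trial value $\tau=\min\{1,\hi/2\}$. Each trial is handled as follows:
\begin{itemize}
\item[(i)] if $l(\tau)<l(\lo)$ and $l'_-(\tau)\le0\le l'_+(\tau)$, return $\tau$;
\item[(ii)] if $l(\tau)<l(\lo)$ and $l'_+(\tau)<0$, replace $\lo$ by $\tau$;
\item[(iii)] otherwise replace $\hi$ by $\tau$.
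\end{itemize}
The next trial is any point of $(\rho\lo,\infty)$ if $\hi=\infty$, and any point of $[\lo+q(\hi-\lo),\hi-q(\hi-\lo)]$ if $\hi<\infty$. When (i) never occurs, the output is the common limit of the endpoints. Thus the interval tolerance of \cite{tlc} is taken to be zero, as the analysis there requires when it invokes \eqref{opt}; see also Section \ref{ex1}.

The step size $t_k$ is the output, with a minus sign for a backward search. In speaking of the generated sequence we presuppose that each output is finite, so $\|t_k\eta_k\|<\Inj$. Call the step \emph{truncated} if $\|t_k\eta_k\|=c\,\Inj$. This cannot happen when $\Inj=\infty$.

The next lemma is the usual bracketing argument (cf.\ \cite{bgw,tlc}); we include its proof for completeness.

\begin{lemma}\label{ls}
If $f$ is semismooth, then $f(x_{k+1})\le f(x_k)$, and every step that is not truncated satisfies \eqref{opt}.
\end{lemma}

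\begin{proof}
The value $l(\lo)$ strictly decreases whenever $\lo$ moves, which gives the first claim. The second is clear if $t_k=0$ or (i) occurs. Otherwise the endpoints converge to some $\tau$ below the initial $\hi$, and from some stage on
\[
l'_+(\lo)<0\qquad\text{and}\qquad\bigl[\,l'_-(\hi)>0\ \text{ or }\ l(\hi)\ge l(\lo)\,\bigr].
\]
Since $l$ is semismooth, $l'_\pm(s)$ tends to $l'_-(\tau)$ as $s\uparrow\tau$ and to $l'_+(\tau)$ as $s\downarrow\tau$. If $\hi$ ever equals $\tau$, then $\lo\uparrow\tau$ gives $l'_-(\tau)\le0$ and $l(\tau)<l(\lo)$, contrary to the bracketed condition. So $\hi>\tau$ at every stage, and that condition together with $l(\lo)\ge l(\tau)$ gives $l'_+(\tau)\ge0$. Hence $\lo<\tau$ at every stage, and $l'_-(\tau)\le0$.
\end{proof}

\subsection{Algorithm description}

RSSCSM starts from $x_1\in\M$ and $\eta_1\in-\partial_cf(x_1)$. We assume $\eta_1\neq0$, since otherwise $x_1$ is already stationary. Iteration $k$ computes $t_k$ by the line search, moves to $x_{k+1}$, and forms $\eta_{k+1}$ by \eqref{g} and \eqref{eta}. The method stops at $x_{k+1}$ if $\eta_{k+1}=0$.

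\section{Convergence analysis}\label{s4}

\begin{theorem}\label{main}
Let $f$ be semismooth with $\{x\mid f(x)\le f(x_1)\}$ bounded, let Assumption \ref{ass} hold, and let RSSCSM generate $\{x_k\}$.
\begin{itemize}
\item[(1)] If the sequence is finite and its last step is not truncated, then its last point is stationary.
\item[(2)] If the sequence is infinite with a unique cluster point $x_*$, and $\inf_kt_k>-\infty$, then $x_*$ is stationary.
\end{itemize}
\end{theorem}

\begin{proof}
(1) By \eqref{eta}, $\eta_{k+1}=0$ forces $\tilde g_{k+1}=0$. By Lemma \ref{ls}, $\tilde g_{k+1}\in\partial_cf(x_{k+1})$.

(2) The iterates stay in a compact level set, so $x_k\to x_*$. The map $(x,\xi)\mapsto(x,R_x(\xi))$ is a local diffeomorphism at $(x_*,0)$. Hence for large $k$ we have $x_{k+1}=R_{x_k}(\xi_k)$ with $\|\xi_k\|\to0$, and $\xi_k=t_k\eta_k$ by injectivity. So eventually no step is truncated, $\tilde g_k\in\partial_cf(x_k)$, and $\|\tilde g_k\|\le L$ for a constant $L$.

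Set $w_k=\eta_k/\|\eta_k\|^2$. By \eqref{eta} and orthogonality,
\begin{equation}\label{w}
w_{k+1}=\T_kw_k-\frac{\tilde g_{k+1}}{\|\tilde g_{k+1}\|^2},\qquad
\|w_{k+1}\|^2=\|w_k\|^2+\frac1{\|\tilde g_{k+1}\|^2}.
\end{equation}
In particular $\|w_k\|\to\infty$.

Suppose that $0\notin\partial_cf(x_*)$. By separation there is $v\in T_{x_*}\M$ with $\ip{v}{g}\le-3$ for all $g\in\partial_cf(x_*)$. Choose $\delta>0$ so small that $2\delta t_k\ge-1/L^2$ for all $k$, and define a smooth vector field near $x_*$ by
\[
V(R_{x_*}(\xi))=\T_\xi(v+\delta\xi).
\]
Since $V(x_*)=v$ and $\partial_cf$ is locally bounded with closed graph,
\begin{equation}\label{gain}
\ip{V(x_k)}{\tilde g_k}\le-2\qquad\text{for large }k.
\end{equation}

For a unit vector $u\in T_x\M$, let $h(x,u,s)=\ip{V(R_x(su))}{\T_{su}u}$. Isometry gives $h(x_*,u,s)=\ip{v}{u}+\delta s$. By compactness of the unit sphere, $0\le\partial_sh\le2\delta$ for all $x$ near $x_*$, all $u$ and all small $|s|$. Take $x=x_k$ and $u=\eta_k/\|\eta_k\|$, apply the mean value theorem between $s=0$ and $s=t_k\|\eta_k\|$, and divide by $\|\eta_k\|$. For large $k$ this yields $\mu_k\in[0,2\delta]$ with
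\begin{equation}\label{loss}
\ip{V(x_{k+1})}{\T_kw_k}-\ip{V(x_k)}{w_k}=\mu_kt_k\ge-\frac1{L^2}.
\end{equation}
Combining \eqref{w}, \eqref{gain} and \eqref{loss}, we obtain
\[
\ip{V(x_{k+1})}{w_{k+1}}-\ip{V(x_k)}{w_k}\ \ge\ \frac2{\|\tilde g_{k+1}\|^2}-\frac1{L^2}\ \ge\ \|w_{k+1}\|^2-\|w_k\|^2 .
\]
Thus $\|w_k\|^2-\ip{V(x_k)}{w_k}$ is eventually nonincreasing. But it tends to $\infty$, because $\|w_k\|\to\infty$ and $\|V(x_k)\|$ is bounded. This contradiction proves (2).
\end{proof}

\begin{remark}
The step lengths need not be summable, and no upper bound on $t_k$ is used. The term $\delta\xi$ in $V$ makes every forward step contribute to \eqref{loss} with the favorable sign.
\end{remark}

The proof of the main theorem is now complete. As a supplement, we show that the bound on backward steps can often be dropped. Say that $R$ \emph{follows geodesics} if $R_x(su)=\exp_x(\sigma(x,u,s)u)$ for unit vectors $u$, where $\sigma$ is smooth, $\sigma(x,u,0)=0$ and $\partial_s\sigma>0$. The exponential map ($\sigma=s$) and the retraction $(x+\xi)/\|x+\xi\|$ on the sphere ($\sigma=\arctan s$) are of this kind.

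\begin{theorem}\label{supp}
If $f$ is Clarke regular, or if $R$ follows geodesics, then Theorem \ref{main}(2) holds without the hypothesis $\inf_kt_k>-\infty$.
\end{theorem}

\begin{proof}
The preceding proof does not use this hypothesis until $\delta$ is chosen, and we keep everything before that point. If $f$ is Clarke regular, then for large $k$ formula \eqref{eta} gives $f'(x_k;-\eta_k)\ge-\ip{\tilde g_k}{\eta_k}=\|\eta_k\|^2>0$. So eventually no search goes backward, and Theorem \ref{main} applies.

Now let $R$ follow geodesics. Fix $r>0$ with $3r$ below the injectivity radius of $\exp_{x_*}$. For $x$ near $x_*$, unit $u\in T_x\M$ and $s\in[r/2,2r]$, the function $\mathrm{dist}(\exp_x(su),x_*)$ is smooth, and it equals $s$ when $x=x_*$. By compactness and the implicit function theorem, for $x$ near $x_*$ it takes the value $r$ at exactly one such $s$, which depends smoothly on $(x,u)$. Write the corresponding point as $\exp_{x_*}(rE(x,u))$ with $\|E(x,u)\|=1$, and put
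\[
P(x,w)=\|w\|\,\ip{v}{E(x,w/\|w\|)},\qquad w\ne0 .
\]
A short slide of $(x,u)$ along its own geodesic leaves $E$ unchanged. By Assumption \ref{ass}, therefore, $P(x_{k+1},\T_kw_k)=P(x_k,w_k)$ for large $k$.

The gradient $\nabla_wP$ is continuous, homogeneous of degree zero in $w$, and equal to $v$ at $x_*$, because $E(x_*,u)=u$. As in \eqref{gain}, it follows that $\ip{\nabla_wP(x_k,w)}{\tilde g_k}\le-2$ for large $k$ and all $w\ne0$. Integrate along the segment from $\T_kw_k$ to $w_{k+1}$, which avoids $0$ by orthogonality. This gives
\[
P(x_{k+1},w_{k+1})-P(x_k,w_k)\ge2/\|\tilde g_{k+1}\|^2\ge\|w_{k+1}\|^2-\|w_k\|^2 .
\]
Since $|P(x,w)|\le\|v\|\|w\|$, we reach the same contradiction as before.
\end{proof}

\section{Counterexamples}\label{s5}

The two examples below satisfy all the printed hypotheses of \cite[Theorem 4.1]{tlc}. They explain the qualifications in Theorem \ref{main} and play no part in its proof.

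\subsection{A truncated last step}\label{ex1}

Let $\M=\mathbb{R}/2\pi\mathbb{Z}$ with the exponential map and parallel transport, so $\Inj=\pi$. Take a smooth $f$ with $f'<0$ on $[0,\pi]$, and let $x_1=0$. Every trial falls under (ii), so $x_2=c\pi$. There $g_+=g_-$ and $m_+=m_-<0$, and \eqref{g} gives $\tilde g_2=0$. The method stops at the nonstationary point $x_2$.

The same false stop occurs whenever a search ends without \eqref{opt} at a point near which $f$ is smooth. For this reason a positive line search tolerance cannot be allowed in the theorem.

\subsection{Unbounded backward steps}\label{ex2}

We first prescribe a run converging to $0$, and then construct an objective that produces it and is not stationary at $0$.

\paragraph{The geometry.}
Let $\M=\mathbb{C}^2$ with its real Euclidean inner product. Put $e_1=(1,0)$, $e_2=(i,0)$, $e_3=(0,1)$ and $\Pi=\mathbb{C}\times\{0\}$, and define
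\[
R_x(\xi)=x+\bigl(1+\tfrac i5\|\xi\|^4\bigr)\xi,\qquad
\T_\xi\zeta=\frac{1+i\|\xi\|^4}{\sqrt{1+\|\xi\|^8}}\,\zeta .
\]
Assumption \ref{ass} holds because $\mathrm{D}R_x(\xi)[\xi]=(1+i\|\xi\|^4)\xi$. The norm $\|R_x(\xi)-x\|$ determines $\|\xi\|$, so $R_x$ is injective and $\Inj=\infty$.

\paragraph{The run.}
Number the iterates from a large even index $k_0$, and set
\[
\eta_k=\frac{e_1}{\sqrt k},\qquad t_k=(-1)^kk^{3/8},\qquad
g_k=\frac{-e_1+\sqrt{k-1}\,e_2}{\sqrt k},\qquad
x_k=(-1)^{k+1}(a_ke_1+b_ke_2),
\]
where $a_k=\sum_{j\ge0}(-1)^j(k+j)^{-1/8}$ and $b_k=\frac15\sum_{j\ge0}(-1)^j(k+j)^{-5/8}$. Substitution gives
\[
R_{x_k}(t_k\eta_k)=x_{k+1},\qquad \T_k\eta_k=\frac{e_1+k^{-1/2}e_2}{\sqrt{k+1}}\perp g_{k+1},
\]
and shows that \eqref{eta} holds with $\tilde g_{k+1}=g_{k+1}$.

If a convex sequence decreases to zero, its alternating sum lies between half its first term and its first term. Hence $x_k\to0$, $b_k>0$, $b_k/a_k\to0$, and, for large $k$,
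\[
b_k-b_{k+1}\ge\tfrac1{10}\bigl(k^{-5/8}-(k+1)^{-5/8}\bigr)>\tfrac15k^{-5/2}.
\]
Consider the coercive $C^1$ function $f_0(x)=\ip{x}{e_2}^2+\ip{x}{e_3}+\max\{0,\|x\|^2-1\}^2$ and the points $y_k=R_{x_k}((-1)^k\eta_k)$. For large $k$ and $0\le\tau\le2$,
\[
f_0\bigl(R_{x_k}((-1)^k\tau\eta_k)\bigr)=\bigl(b_k-\tfrac15\tau^5k^{-5/2}\bigr)^2 .
\]
This expression has negative derivative at $\tau=1$, and
\begin{equation}\label{order}
f_0(x_{k+1})<f_0(y_k)<f_0(x_k).
\end{equation}
In particular the points $x_k,y_k$ are all distinct and nonzero. They accumulate only at $0$.

\paragraph{The objective.}
Let $\ell_{k_0}(\xi)=-\ip{\eta_{k_0}}{\xi}$. For $k>k_0$, let $\ell_k(\xi)=\ip{g_k}{\xi}$ if $k$ is even, and
\[
\ell_k(\xi)=\max\bigl\{\ip{e_3-g_k}{\xi},\ \min\{\ip{g_k}{\xi},\ip{2e_3-g_k}{\xi}\}\bigr\}
\]
if $k$ is odd. Then
\begin{equation}\label{germ}
\ell_k=(-1)^k\ip{g_k}{\cdot}\ \text{ on }\Pi,\qquad g_k\in\partial_c\ell_k(0)\qquad(k>k_0).
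\end{equation}
For odd $k$, the inclusion holds because $\ell_k=\ip{g_k}{\cdot}$ on the nonempty open cone $\ip{e_3}{\xi}<2\ip{g_k}{\xi}<2\ip{e_3}{\xi}$.

Choose disjoint closed balls $B_k$ centered at $x_k$, of radius at most $\|x_k\|/k$, that contain no $y_j$. Choose smooth functions $\chi_k$ with values in $[0,1]$, supported in $B_k$ and equal to $1$ near $x_k$, such that $\|x-x_k\|\,\|\nabla\chi_k(x)\|\le1/k$. The standard cutoff that varies slowly in $\log\|x-x_k\|$ has these properties. Define
\[
f(x)=f_0(x)+\sum_{k\ge k_0}\chi_k(x)\bigl[f_0(x_k)+\ell_k(x-x_k)-f_0(x)\bigr].
\]
This function is coercive, and it is semismooth away from $0$, where the sum is locally finite. The bracket is $O(\|x-x_k\|)$ on $B_k$, uniformly in $k$. So $f-f_0=o(\|x\|)$, and $f$ is differentiable at $0$ with gradient $e_3$. By the product rule, each subgradient at $x\in B_k$ is within $O(1/k)$ of a convex combination of $\nabla f_0(x)$ and gradients of $\ell_k$. Consequently $f$ is Lipschitz near $0$, and as $x\to0$ its subgradients approach the set
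\[
K=\mathrm{conv}\{e_3,\ e_2,\ e_3-e_2,\ 2e_3-e_2\}.
\]
Thus $\partial_cf(0)\subset K$. Since $\ip{g}{e_2+2e_3}\ge1$ on $K$, the origin is not stationary.

To check semismoothness at $0$, take subgradients at points $s_j\nu_j$ with $s_j\downarrow0$ and $\nu_j\to\nu\ne0$. Along points outside the balls, these subgradients tend to $e_3$. If infinitely many of the points lie in the balls, then $\nu\in\mathbb{R}e_1$, because $b_k/a_k\to0$, and so $\nu\perp K$. In either case the inner products with $\nu$ tend to $\ip{e_3}{\nu}=f'(0;\nu)$.

\paragraph{The method produces the run.}
Near $x_k$ we have $f=f_0(x_k)+\ell_k(\cdot-x_k)$, and near $y_k$ we have $f=f_0$. In particular $\eta_{k_0}=-\nabla f(x_{k_0})$. All search curves lie in $\Pi$, and $\phi_k'(0)=(-1)^{k+1}/k$. So the search goes forward for even $k$ and backward for odd $k$.

The first trial $\tau=1$ reaches $y_k$ and falls under (ii). For $k_0$ large, $\tau=k^{3/8}>\rho$ is an admissible second trial, and it reaches $x_{k+1}$. There $m_\pm=0$, by \eqref{germ} and $g_{k+1}\perp\T_k\eta_k$. In view of \eqref{order}, rule (i) accepts this trial. By \eqref{germ} we may take $g_+=g_-=g_{k+1}$, which gives $\tilde g_{k+1}=g_{k+1}$.

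Hence $\{x_k\}$ is a run of RSSCSM that converges to a nonstationary point. As $\M$ is a Euclidean space and $0$ is the only cluster point, the example also contradicts the printed form of \cite[Theorem 4.2]{tlc}, which places $0$ in the convex hull of the subdifferentials at the cluster points.

\section{Conclusions}\label{s6}

Stationarity of the limit of RSSCSM follows from the monotonicity of a single quantity, $\|w_k\|^2-\ip{V(x_k)}{w_k}$. The argument needs no Fletcher--Reeves representation and no sums of transported subgradients. It also locates the only way in which a convergent infinite run can fail: through unbounded backward steps, for a function that is not Clarke regular and a retraction that does not follow geodesics. Section \ref{ex2} shows that this failure does occur. We have not addressed what can be proved for runs with several cluster points.

\end{document}
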